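\documentclass[12pt,a4paper]{article}
\usepackage[left=3cm,right=2.5cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\a{\alpha}
\def\e{\epsilon}
\def\vp{\varphi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\begin{document}
\title{The exact uniform error of the empirical characteristic function for unimodal and stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\vp_n$ be the empirical characteristic function of $n$ independent observations from a unimodal law with characteristic function $\vp$. We give an explicit integral $\rho_n(T)$ such that, for all $n$, $T>0$ and $p\in(0,1)$,
$$P\Big(\Big|\sup_{|u|\le T}|\vp_n(u)-\vp(u)|-\rho_n(T)\Big|>\frac{C+\sqrt{2\ln(2/p)}}{\sqrt n}\Big)\le p.$$
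The constant $C$ is absolute, and nothing is assumed about the tails. For stable laws with small stability parameter $\a$, the formula shows a transition at $n\a\asymp1$ and gives the limiting error of $-\ln|\vp_n|$ throughout it. We deduce confidence intervals for $\a$ of length $O(n^{-1/2})$ that are valid for all stable laws. For a fixed law, we find the exact limit of the error on exponentially long intervals, and its exact rate under logarithmic tails.
\end{abstract}
\textbf{Keywords}: Empirical characteristic function, unimodal laws, stable laws, deviation inequalities, parameter estimation

\textbf{MSC codes}: Characteristic functions 60E10; Stable laws 60E07; Confidence regions 62F25

\section{Introduction and preliminaries}
Let $X_1,\ldots,X_n$ be independent copies of a real random variable $X$ with characteristic function $\vp$, and put
$$\vp_n(u)=\frac1n\sum_{j=1}^ne^{iuX_j},\qquad \Delta_n(T)=\sup_{|u|\le T}|\vp_n(u)-\vp(u)|.$$
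A procedure that selects its arguments $u$ from the data needs to know how large $\Delta_n(T)$ is. The standard example is a stable law with stability parameter $\a\in(0,2]$ and scale $\gamma$, for which $r(u):=-\ln|\vp(u)|=(\gamma|u|)^\a$. Press \cite{Press} estimated $\a$ from two values of $\hat r=-\ln|\vp_n|$, and Krutto \cite{Krutto} proposed to take the two arguments where $\hat r$ reaches prescribed levels.

Lember and Krutto \cite{LK} justified this rule for symmetric stable laws. They proved that $\hat r$ is accurate on $\{u:r(u)\le\bar r\}$ for a small level $\bar r$ that does not depend on $\a$, and they obtained confidence intervals when a lower bound for $\a$ is known. They also observed that the accuracy deteriorates as $\a$ decreases, and conjectured that a universal level must stay below $1$. Their work leads to a general question: how does $\Delta_n(T)$ depend jointly on the sample size, the interval and the law? Limit theorems for a fixed law cannot answer it.

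We answer it for all unimodal laws, that is, laws whose distribution function is convex to the left and concave to the right of some point $m$. Every stable law is unimodal \cite{Yamazato}. The answer has two ingredients. First, let
$$\Lambda(\theta)=\ln I_0(\theta)=\ln\frac1{2\pi}\int_0^{2\pi}e^{\theta\cos\phi}\,d\phi,$$
and define $h:[0,\infty)\to[0,1)$ by
\begin{equation}\label{h}
h\big(\theta\Lambda'(\theta)-\Lambda(\theta)\big)=\Lambda'(\theta),\qquad\theta\ge0.
\end{equation}
This function is increasing and concave, with $h(x)\sim\sqrt x$ at zero and $h(\infty)=1$. Second, let $Q$ be the left-continuous quantile function of a nonnegative random variable, with $Q(0)=0$, and let $G$ be its greatest convex minorant on $[0,1)$. Put
\begin{equation}\label{rho}
\rho_n[Q]=\int_0^1h\Big(\frac{G'(t)}n\Big)dt,\qquad \rho_n(T)=\rho_n[Q_T],
\end{equation}
where $Q_T$ is the quantile function of $\ln^+(T|X-m|)$. The main result is the following.

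\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every unimodal law with mode $m$ and all $n\ge1$, $T>0$, $p\in(0,1)$,
$$|E\Delta_n(T)-\rho_n(T)|\le\frac C{\sqrt n},\qquad
P\Big(|\Delta_n(T)-\rho_n(T)|>\frac{C+\sqrt{2\ln(2/p)}}{\sqrt n}\Big)\le p.$$
For every angle $\psi$, both inequalities remain true with $\Delta_n(T)$ replaced by
$$\Delta_n^\psi(T)=\sup_{T/2\le u\le T}\re\big[e^{i(\psi-um)}(\vp_n(u)-\vp(u))\big].$$
\end{theorem}

The proof is in Subsection \ref{proof}. The order $n^{-1/2}$ cannot be improved by any deterministic centering, because $\sqrt n\Delta_n(1)$ has a nondegenerate limit law for Gaussian samples. Unimodality cannot simply be dropped: if $X=\pm1$, then $E\Delta_n(T)\le n^{-1/2}$ for every $T$. We have not computed the constant $C$.

The formula can be read as follows. Tilting a uniform angle at relative entropy $x$ moves the mean of its cosine to $h(x)$. The observations with $\ln^+(T|X_j-m|)\le v$ distinguish only about $e^v$ arguments in $[0,T]$, so they can share at most $v$ units of entropy. The convex minorant is the best allocation under these constraints.

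The study of $\Delta_n(T)$ goes back to Feuerverger and Mureika \cite{FM}. For fixed $T$, the central limit theorem was treated by Cs\"org\H{o} \cite{Cs81}, Marcus \cite{Marcus} and Yukich \cite{Yukich}, and the law of the iterated logarithm by Lacey \cite{Lacey}. Cs\"org\H{o} and Totik \cite{CT} showed that $\Delta_n(T_n)\to0$ a.s.\ when $\ln T_n=o(n)$, and that this condition is necessary when $\vp$ vanishes at infinity. Upper bounds on growing intervals, under tail conditions, are in \cite{Cs85,NR}. The theory of random Fourier series \cite{MP}, \cite[Chapter 7]{Tal} covers much more general sums, but determines their suprema only up to constant factors. The error in Theorem \ref{main} is additive, so the theorem gives the leading constant whenever $\sqrt n\rho_n(T)\to\infty$, however the law and $T$ vary with $n$.

The closest methods come from branching models. The optimization behind \eqref{rho} is of the kind found by Bovier and Kurkova \cite{BK} for generalized random energy models, and by Mallein \cite{Mallein} for time-inhomogeneous branching random walks with a fixed regular profile. Cook and Zeitouni \cite{CZ} found the leading order of the maximum of a sum with random frequencies, arising from permutation matrices. Like them, we condition on the scales of the frequencies and measure dependence by an arithmetic distance. Combining a second moment bound with concentration is an idea of Frieze \cite{Frieze}. To obtain an error that is uniform over all laws, we couple the phases with exactly uniform ones, and we use a tilt that corrects its own past fluctuations.

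Subsection \ref{stable} treats stable laws. There we show that $\hat r$ is uniformly consistent on $\{r\le R\}$ exactly when $n\a\to\infty$, and find its limiting error as $\a\to0$ (Theorem \ref{thm2}). In Section \ref{appl} this is applied to estimating $\a$, with no symmetry assumption and no lower bound on $\a$. Section \ref{comp} compares $\rho_n(T)$ with the classical rates for a fixed law.

\paragraph{Preliminaries.}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use three standard results.
\begin{itemize}
\item Khinchine's representation \cite[Section V.9]{Feller}: if $X$ is unimodal with mode $m$, then $X-m$ has the law of $ZU$, where $U$ is uniform on $(0,1)$ and independent of $Z$.
\item The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}: an empirical distribution function satisfies $E\|F_n-F\|\le C/\sqrt n$, where $\|\cdot\|$ is the supremum norm.
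\item McDiarmid's inequality \cite{McD}: if $W$ is a function of $n$ independent variables, each of which can change it by at most $2$, then $P(|W-EW|>t\sqrt n)\le2e^{-t^2/2}$.
\end{itemize}

We also need some estimates for $h$. The function $\Lambda''$ is positive and continuous, $\Lambda''(0)=1/2$, and $\theta^2\Lambda''(\theta)\to1/2$ by Laplace's method. Hence
$$\Lambda''(\theta)\asymp\frac1{1+\theta^2},\qquad x:=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta t\Lambda''(t)\,dt\asymp\ln(1+\theta^2).$$
Write $\theta=\theta(x)$ for the inverse function. Then $h'=1/\theta$, $h''=-1/(\theta^3\Lambda''(\theta))$ and $1-h=\int_\theta^\infty\Lambda''$. It follows that
\begin{equation}\label{hb}
h(x)\le C\sqrt x,\quad h'(x)\le Cx^{-1/2},\quad|h''(x)|\le Cx^{-3/2},\quad1-h(x)\le Ce^{-cx}.
\end{equation}
Consider the following density with respect to the uniform law on the circle:
\begin{equation}\label{fx}
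f_x(\phi)=\exp[\theta\cos\phi-\Lambda(\theta)]=\exp[x+\theta(\cos\phi-h(x))].
\end{equation}
We have $\theta(1-h(x))\le C$ and $\theta^2\le e^{Cx}-1$. Differentiating in $\phi$, we obtain
\begin{equation}\label{fder}
\|f_x-1\|+\max_{1\le k\le5}\|f_x^{(k)}\|\le C\sqrt x\,e^{Cx}.
\end{equation}
If $\phi$ has density $f_x$, then $E\cos\phi=h(x)$ and, for $|\mu|\le1/2$,
\begin{equation}\label{mgf}
\ln Ee^{\mu\theta(\cos\phi-h(x))}=\Lambda(\theta+\mu\theta)-\Lambda(\theta)-\mu\theta\Lambda'(\theta)\le\frac{C\mu^2\theta^2}{1+\theta^2}\le C\mu^2x.
\end{equation}

Throughout the paper,
$$w(t)=(1+t)^{4/9},\qquad t\ge0.$$
The exponents $1/3$ and $2/5$ also appear below. What matters is the order $1/3<2/5<4/9<1/2$.

\section{Main results}
\subsection{Proof of Theorem \ref{main}}\label{proof}

\paragraph{Properties of $\rho_n$.}
Call a measurable function $x\ge0$ on $[0,1)$ \emph{admissible} for $Q$ if $n\int_0^tx\le Q(t)$ for all $t$. In the first lemma, $n$ may be any positive real number.

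\begin{lemma}\label{var}
Let $Q$ and $\tilde Q$ be the quantile functions of distribution functions $F$ and $\tilde F$ on $[0,\infty)$.
\begin{enumerate}
\item[(i)] $\rho_n[Q]$ is the maximum of $\int_0^1h(x(t))\,dt$ over admissible $x$.
\item[(ii)] $|\rho_n[Q]-\rho_n[\tilde Q]|\le\|F-\tilde F\|$.
\item[(iii)] If $\tilde Q\le bQ+v$ with $b\ge1$ and $v\ge0$, then $\rho_n[\tilde Q]\le b\rho_n[Q]+h(v/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $s=G'/n$ is admissible. The increasing rearrangement of an admissible $x$ is admissible, so we may assume that $x$ is nondecreasing. Then its primitive is convex, and therefore $\int_0^tx\le\int_0^ts$ for all $t$. Given $b>0$, let $t$ be the length of $\{s<b\}$. Then
$$\int_0^1x\wedge b\le\int_0^tx+b(1-t)\le\int_0^1s\wedge b.$$
The claim follows from $h(x)=\int_0^\infty(x\wedge b)|h''(b)|\,db$.

(ii) Let $\e=\|F-\tilde F\|$, so that $\tilde Q(t+\e)\ge Q(t)$. If $x$ is admissible for $Q$, then $x(t-\e)1\{t>\e\}$ is admissible for $\tilde Q$. Since $h\le1$, this shift loses at most $\e$.

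(iii) Let $x$ be admissible for $\tilde Q$. Let $t_0$ be the first point where $n\int_0^{t_0}x=v$, or $t_0=1$ if there is none. By Jensen's inequality, $\int_0^{t_0}h(x)\le h(v/n)$. The function $b^{-1}x1_{(t_0,1)}$ is admissible for $Q$, and $h(x)\le bh(x/b)$.
\end{proof}

For $y\in[0,\infty)^n$, let $V(y)=n\rho_n[Q]$, where $Q$ is the empirical quantile function of $y$. Suppose that $y_1\le\cdots\le y_n$, and put $y_0=0$. By the \emph{slopes} of $y$ we mean the successive increments $g_1\le\cdots\le g_n$ of the lower convex hull of the points $(j,y_j)$, $0\le j\le n$. Then $V(y)=\sum h(g_j)$ and
\begin{equation}\label{kink}
g_1+\cdots+g_j\le y_j,\quad\text{with equality if }g_j<g_{j+1}\text{ or }j=n.
\end{equation}
By Lemma \ref{var}(i), for any ordering of the coordinates,
\begin{equation}\label{V}
V(y)=\max\Big\{\sum_jh(x_j):\ x_j\ge0,\ \sum_{j:\,y_j\le v}x_j\le v\text{ for all }v\ge0\Big\}.
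\end{equation}
So $V$ is nondecreasing in each coordinate, and deleting zero coordinates does not change it. The next lemma shows how much entropy we can afford to lose.

\begin{lemma}\label{pert}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] Let $1/n\le s_1\le\cdots\le s_n$ and $t_j=s_1+\cdots+s_j$. Suppose that $a_0=0$, and that $a_j\le Kw(t_j)$ whenever $s_j<s_{j+1}$ or $j=n$. Then
$$\sum_jh'(s_j)(a_j-a_{j-1})\le CK\sqrt n.$$
\item[(ii)] If $y_j'\le y_j+Kw(y_j)$ for all $j$, then $V(y')\le V(y)+CK\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\tau_j=h'(s_j)$, $\tau_{n+1}=0$ and $t_0=0$. Summation by parts shows that the sum is at most
$$K\sum_j(\tau_j-\tau_{j+1})w(t_j)=K\tau_1+K\sum_j\tau_j\int_{t_{j-1}}^{t_j}w'.$$
By \eqref{hb}, $\tau_j\le Cs_j^{-1/2}$, and in particular $\tau_1\le C\sqrt n$. Two applications of the Cauchy--Schwarz inequality bound the last sum by $C(n\int_0^\infty w'^2)^{1/2}$. This integral is finite.

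(ii) We may assume that $y$ is ordered and $y_j'=y_j+Kw(y_j)$. Put $s_j=g_j+1/n$, where $g_j$ are the slopes of $y$. Let $x$ attain $V(y')$, and put $a_j=\sum_{i\le j}(x_i-s_i)$. If $s_j<s_{j+1}$ or $j=n$, then $y_j\le t_j$ by \eqref{kink}, so $a_j\le y_j'-t_j\le Kw(t_j)$. By concavity and (i),
$$\sum h(x_j)\le\sum h(s_j)+CK\sqrt n\le V(y)+nh(1/n)+CK\sqrt n,$$
and $nh(1/n)\le C\sqrt n$.
\end{proof}

\paragraph{Replacing the phases by uniform ones.}
After a shift and a change of scale, we may assume that $m=0$, $T=1$ and $X_j=Z_jU_j$ as in Khinchine's representation. By conjugation, only $u\in(0,1]$ needs to be considered.

For $t\ge2\pi$, put $N=\lfloor t/(2\pi)\rfloor$ and
$$\Phi(t,U)=t\lfloor NU\rfloor/N+2\pi\big(NU-\lfloor NU\rfloor\big).$$
The integer and fractional parts of $NU$ are independent, so $\Phi(t,U)$ is uniform modulo $2\pi$. Moreover $|\Phi(t,U)-tU|\le2\pi/N$. Put $\Phi(t,U)=-\Phi(-t,U)$ for $t\le-2\pi$, and $\Phi(t,U)=2\pi U$ for $|t|<2\pi$. Then for every real $t$, the variable $e^{i\Phi(t,U)}$ is uniform on the circle and lies within $C/(1+|t|)$ of $e^{itU}$.

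Define
$$J_k=(2^{-k-1},2^{-k}],\qquad l_j=\lceil\log_2|Z_j|\rceil\in\mathbb Z\cup\{-\infty\},\qquad q(z)=\lceil w(z)\rceil.$$
Let $u\in J_k$ with $k\ge0$, and let $z=l_j-k$. If $z<0$, put $\eta_j(u)=0$. If $z\ge0$, round $u$ up to a multiple $\tilde u$ of $2^{-l_j-q(z)}$, and put $\eta_j(u)=\exp[i\Phi(\tilde uZ_j,U_j)]$. In the second case $|\tilde uZ_j|\ge2^{z-2}$ and $|(\tilde u-u)X_j|\le2^{-q(z)}$. Since $q(z)\le z+1$, we get
\begin{equation}\label{close}
|\eta_j(u)-e^{iuX_j}|\le C2^{-q(z)}.
\end{equation}
Let $H(u)=\sum_j\eta_j(u)$. Note that $EH(u)=0$.

\begin{lemma}\label{couple}
We have $E\sup_{0<u\le1}|n(\vp_n(u)-\vp(u))-H(u)|\le C\sqrt n$.
\end{lemma}
\begin{proof}
For $u\in J_k$ we have $e^{iuX_j}-\eta_j(u)=1\{l_j<k\}+\sum_{z\in\mathbb Z}\chi_{j,z}(u)$, where
$$\chi_{j,z}(u)=\big(e^{iuX_j}-\eta_j(u)-1\{z<0\}\big)1\{l_j=k+z\}.$$
We center each term and sum over $j$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the indicators $1\{l_j<k\}$ contribute at most $C\sqrt n$.

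Fix $z$. If $z\ge0$, put $b_z=C2^{-q(z)}$ and $N_z=2^{z+q(z)-1}$. If $z<0$, put $b_z=2^z$ and $N_z=1$. Cut $J_k$ into $N_z$ equal intervals. On each such interval $I$, all the functions $\chi_{j,z}$ are smooth, with $|\chi_{j,z}|\le b_z$ and $|\chi_{j,z}'|\le b_z/|I|$.

Let $\Sigma(u)=\sum_j\sigma_j\chi_{j,z}(u)$, where $\sigma_j$ are independent random signs, and let $n_l=\#\{j:l_j=l\}$. Condition on the variables $Z_j,U_j$. For a fixed $u_I\in I$ we have $\sup_I|\Sigma|\le|\Sigma(u_I)|+\int_I|\Sigma'|$. By Khinchine's inequality, the $L^p$ norm of $\sup_I|\Sigma|$ is therefore at most $Cb_z\sqrt{pn_{k+z}}$ for $p\ge2$. Taking $p=2+\ln N_z$ gives
$$E_\sigma\sup_{J_k}|\Sigma|^2\le C(1+|z|)b_z^2\,n_{k+z}.$$
Summing over $k$, we get $E_\sigma\sup_{(0,1]}|\Sigma|^2\le C(1+|z|)b_z^2n$. By symmetrization, the centered sum of the $\chi_{j,z}$ has expected supremum at most $Cb_z\sqrt{(1+|z|)n}$. These bounds are summable over $z$.
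\end{proof}

In the next two lemmas we condition on $Z_1,\ldots,Z_n$ and write $y_j=\ln^+|Z_j|$. The indices with $l_j<0$ affect neither $H$ nor $V(y)$, and deleting them only decreases $n$. So in both proofs we assume that $1/2<|Z_1|\le\cdots\le|Z_n|$. Then
$$y_j\le l_j\ln2\le y_j+\ln2,\qquad|Z_j|\ge e^{y_j}/2.$$

\paragraph{Bounding $H$ from above.}
\begin{lemma}\label{upper}
Given $Z_1,\ldots,Z_n$, we have $E\sup_{0<u\le1}|H(u)|\le V(y)+C\sqrt n$.
\end{lemma}
\begin{proof}
Cut $(0,1]$ into $2^{l_j+q(l_j)}$ equal intervals, closed on the right. The function $\eta_j$ vanishes on the first of them. Each of the others lies in a single $J_k$, and $\eta_j$ is constant on it because $q$ is nondecreasing. So Hoeffding's inequality and a union bound give
$$E\sup_u\Big|\sum_{j:\,l_j=l}\eta_j(u)\Big|\le C\sqrt{(1+l)n}.$$
For $\psi\in(0,2\pi]$, let $\psi_j$ be $\psi$ rounded up to a multiple of $2\pi2^{-q(l_j)}$, and put $\xi_j(u,\psi)=\re[e^{i\psi_j}\eta_j(u)]$. Since $|H|=\max_\psi\re[e^{i\psi}H]$, grouping the terms by the value of $l_j$ gives
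$$E\sup_u|H(u)|\le E\sup_{u,\psi}\sum_j\xi_j(u,\psi)+C\sum_{l\ge0}2^{-q(l)}\sqrt{(1+l)n}.$$
The last term is at most $C\sqrt n$.

The function $\xi_j$ is constant on the cells of a dyadic partition $\mathcal D_j$ of $(0,1]\times(0,2\pi]$ into $e^{y_j'}$ equal rectangles, where $y_j'=(l_j+2q(l_j))\ln2>0$. These partitions are nested. Let $\mathcal D_0$ be the trivial partition. Let $g_j>0$ be the slopes of $y'$, and put $\theta_j=\theta(g_j)$. Define $A_0=0$ and
$$A_j=\frac1{\theta_j}\ln\sum_{D\in\mathcal D_j}\exp\Big[\theta_j\sum_{i\le j}\xi_i(D)\Big].$$
The variable $\xi_j(D)$ depends only on $U_j$, and $\ln Ee^{\theta\xi_j(D)}\le\Lambda(\theta)$. The sequence $\theta_j$ is nondecreasing, and an expression of the form $\theta^{-1}\ln\sum_De^{\theta a_D}$ is nonincreasing in $\theta$. So Jensen's inequality in $U_j$ gives
$$EA_j\le EA_{j-1}+\frac{y_j'-y_{j-1}'+\Lambda(\theta_j)}{\theta_j}.$$
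By \eqref{kink} and summation by parts, $\sum(y_j'-y_{j-1}')/\theta_j=\sum g_j/\theta_j$. By \eqref{h}, $(g_j+\Lambda(\theta_j))/\theta_j=h(g_j)$. Thus $E\sup\sum_j\xi_j\le EA_n\le V(y')$. Since $y_j'\le y_j+Cw(y_j)$, Lemma \ref{pert}(ii) completes the proof.
\end{proof}

\paragraph{Bounding $H$ from below.}
Under a fixed tilt of total entropy $t$, the logarithm of the likelihood ratio fluctuates by about $\sqrt t$. This is more than Lemma \ref{pert} allows. We therefore tilt slightly less when the likelihood ratio is ahead of schedule, and slightly more when it is behind.

\begin{lemma}\label{lower}
Given $Z_1,\ldots,Z_n$, for every $\psi$ we have
$$E\sup_{u\in J_0}\re[e^{i\psi}H(u)]\ge V(y)-C\sqrt n.$$
\end{lemma}
\begin{proof}
\emph{Step 1: the schedule.} Define $y_j''\in[0,y_j]$ by $y_j''+2w(y_j'')=y_j+2$, and let $g_j$ be the slopes of $y''$. Starting from $t_0=0$, put
$$s_j=(g_j+1/n)\wedge(1+t_{j-1})^{1/3},\qquad t_j=t_{j-1}+s_j.$$
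Then $1/n\le s_1\le\cdots\le s_n$ and $t_j\le y_j''+1$. Hence
\begin{equation}\label{sched}
s_j\le(1+t_j)^{1/3},\qquad t_j+2w(t_j)\le y_j+5,\qquad w(t_j)\le w(y_j)+1.
\end{equation}
Whenever $s_j<g_j+1/n$, we have $s_j\ge1$. So at the $i$th such index, $s_j\ge i^{1/3}$. By \eqref{hb}, $\sum_i(1-h(i^{1/3}))<\infty$. Together with Lemma \ref{pert}(ii), this gives
\begin{equation}\label{value}
\sum_jh(s_j)\ge V(y'')-C\ge V(y)-C\sqrt n.
\end{equation}

\emph{Step 2: the tilt.} Put $\e_j=\frac12(1+t_j)^{-1/3}$, so that $\e_js_j\le1/2$. For angles $\phi_1,\ldots,\phi_n$, define $L_0=1$, $D_0=0$ and, recursively,
$$x_j=s_j(1-\e_j\sgn D_{j-1}),\qquad L_j=L_{j-1}f_{x_j}(\phi_j),\qquad D_j=\ln L_j-t_j.$$
If the angles are independent and uniform, then $L_j$ is a martingale with mean one. Let $\tilde P$ be the law with density $L_n$. Under $\tilde P$, the conditional density of $\phi_j$ given the earlier angles is $f_{x_j}$. We claim that, for an absolute constant $A$, the set
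$$\Gamma=\Big\{|D_j|\le A(1+t_j)^{2/5}\text{ for all }j,\quad\sum_j\cos\phi_j\ge\sum_jh(s_j)-A\sqrt n\Big\}$$
satisfies $\tilde P(\Gamma)\ge1/2$.

By \eqref{fx},
\begin{equation}\label{dec}
D_j=\sum_{i\le j}(x_i-s_i)+M_j,\qquad M_j=\sum_{i\le j}\theta(x_i)\big(\cos\phi_i-h(x_i)\big).
\end{equation}
By \eqref{mgf}, there is an absolute $C_*\ge1$ such that $\exp[\mu M_j-C_*\mu^2t_j]$ is a $\tilde P$-supermartingale for $|\mu|\le1/2$. Also, the $j$th increment of the martingale $M$ has variance at most $Cs_j$.

For an integer $k\in[0,t_n]$, let $i_k$ be the first index $i\ge0$ with $t_i\ge k$. For an integer $N>k$, apply the maximal inequality with $\mu=\pm N^{-1/3}/(2C_*)$. Outside an event of probability $2\exp[-BN^{1/15}/(2C_*)]$, we get
$$|M_j-M_{i_k}|\le BN^{2/5}+\tfrac12N^{-1/3}(t_j-t_{i_k})\qquad\text{for all }j\ge i_k.$$
For a large absolute $B$, these inequalities hold for all pairs $k<N$ with probability at least $3/4$. Assume that they do. Given $i<j$, take $k=\lfloor t_i\rfloor$ and $N=\lceil1+t_j\rceil$. Then $i_k\le i$ and $t_i-t_{i_k}<1$, so
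$$|M_j-M_i|\le2BN^{2/5}+\e_j(t_j-t_i)+1.$$
Suppose that $D_j>0$, and let $i<j$ be the last index with $D_i\le0$. For $i+1<l\le j$ we have $x_l-s_l=-\e_ls_l\le-\e_js_l$. For $l=i+1$ we have $x_l-s_l\le1-\e_js_l$. So \eqref{dec} gives $D_j\le2BN^{2/5}+2$. The case $D_j<0$ is symmetric. This proves the first condition in $\Gamma$.

By Taylor's formula and \eqref{hb},
$$h(x_j)\ge h(s_j)+h'(s_j)(x_j-s_j)-C\e_j^2\sqrt{s_j}.$$
Here $\sum\e_j^2\sqrt{s_j}\le\big(n\sum s_j(1+t_j)^{-4/3}\big)^{1/2}\le\sqrt{3n}$. Using \eqref{dec}, we obtain
\begin{align*}
\sum_j\cos\phi_j\ge{}&\sum_jh(s_j)-C\sqrt n+\sum_jh'(s_j)(D_j-D_{j-1})\\
&+\sum_j\big[\cos\phi_j-h(x_j)-h'(s_j)(M_j-M_{j-1})\big].
\end{align*}
By Lemma \ref{pert}(i) with $a_j=-D_j$, the sum involving $D$ is at least $-C\sqrt n$. The last sum is a martingale with variance at most $Cn$, because $h'(s_j)^2s_j\le C$. By Chebyshev's inequality, it is at least $-C\sqrt n$ with probability at least $3/4$. The claim follows.

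\emph{Step 3: two arguments.} For $u\in J_0$, write $e^{i\psi}\eta_j(u)=e^{i\phi_j(u)}$. For fixed $u$ these angles are independent and uniform, and $\phi_j(u)$ depends only on $U_j$. Let $L_j(u)$ be the value of $L_j$ at these angles, and let $\Gamma(u)$ be the event that they lie in $\Gamma$. For $u,v\in J_0$, define $\nu=\nu(u,v)\in[0,\infty]$ by
$$e^{-\nu}=\inf\big\{(|b|+|b'|)^3|bu+b'v|:\ (b,b')\in\mathbb Z^2\setminus\{0\}\big\}.$$
A union bound over $(b,b')$ gives
\begin{equation}\label{area}
\operatorname{Leb}\{(u,v)\in J_0^2:\nu\ge k\}\le Ce^{-k}.
\end{equation}

Fix $u,v$ with $\nu<\infty$. For constants $x,x'\in[0,2s_j]$, the uniformity of the angles gives
$$Ef_x(\phi_j(u))f_{x'}(\phi_j(v))=1+E\big(f_x(\phi_j(u))-1\big)\big(f_{x'}(\phi_j(v))-1\big).$$
On the right, replace the angles by $\psi+uX_j$ and $\psi+vX_j$. By \eqref{fder} and \eqref{close}, this costs at most $Cs_je^{Cs_j}2^{-w(y_j)}$. Now expand both factors in Fourier series. The constant terms vanish, and by \eqref{fder} the $b$th coefficients are at most $C\sqrt{s_j}e^{Cs_j}|b|^{-5}$ in modulus. Moreover,
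$$|Ee^{i(bu+b'v)X_j}|\le\frac2{|bu+b'v||Z_j|}\le4(|b|+|b'|)^3e^{\nu-y_j}.$$
The resulting double series converges, and we get
\begin{equation}\label{pair}
Ef_x(\phi_j(u))f_{x'}(\phi_j(v))\le1+\omega_j,\qquad\omega_j=Cs_je^{Cs_j}\big(2^{-w(y_j)}+e^{\nu-y_j}\big).
\end{equation}

Let $j_0$ be the largest $j\in\{0,\ldots,n\}$ with $t_j+w(t_j)\le\nu+1$. For $j>j_0$, \eqref{sched} gives $y_j-\nu\ge w(t_j)-4$. Therefore
$$\sum_{j>j_0}\omega_j\le C\sum_js_je^{C(1+t_j)^{1/3}}2^{-w(t_j)}\le C\sum_j\frac{s_j}{(1+t_j)^2}\le C.$$
On $\Gamma(v)$ we have
\begin{equation}\label{barrier}
\ln L_{j_0}(v)\le t_{j_0}+A(1+t_{j_0})^{2/5}\le\nu-2\ln(2+\nu)+C.
\end{equation}
Indeed, the right-hand side is nondecreasing in $\nu\ge0$, so it suffices to check the second inequality for $\nu=t_{j_0}+w(t_{j_0})-1$. There it holds because $2/5<4/9$.

The first inequality in \eqref{barrier} is an event determined by $U_1,\ldots,U_{j_0}$. Keep only this event, and integrate out $U_n,\ldots,U_{j_0+1}$ in turn. The bound \eqref{pair} applies at each step, since the two values of $x_j$ depend only on $U_1,\ldots,U_{j-1}$. As $EL_{j_0}(u)=1$, we obtain
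\begin{equation}\label{second}
E\,L_n(u)1_{\Gamma(u)}L_n(v)1_{\Gamma(v)}\le\frac{Ce^\nu}{(2+\nu)^2}.
\end{equation}

\emph{Step 4: the second moment.} Let $W=\int_{J_0}L_n(u)1_{\Gamma(u)}\,du$. By Step 2, $EW\ge1/4$. By \eqref{area} and \eqref{second}, $EW^2\le C\sum_{k\ge0}(2+k)^{-2}\le C$. So $P(W>0)\ge c$. If $W>0$, then $\Gamma(u)$ occurs for some $u$, and \eqref{value} gives
$$\sup_{u\in J_0}\re[e^{i\psi}H(u)]\ge V(y)-C\sqrt n.$$
Each $U_j$ can change this supremum by at most $2$. By McDiarmid's inequality, a level that is reached with probability at least $c$ exceeds the mean by at most $C\sqrt n$.
\end{proof}

\paragraph{Removing the conditioning.}
Let $Y_j=\ln^+|X_j|$. Then $Y_j\le y_j\le Y_j+\ln(1/U_j)$, so $V(Y)\le V(y)$. For a bound in the other direction, call $j$ exceptional if $\ln(1/U_j)>w(y_j)/2$. For the other indices $1+y_j\le2(1+Y_j)$, and hence $y_j\le Y_j+w(Y_j)$.

Let $x$ attain $V(y)$ in \eqref{V}. By \eqref{V} and Lemma \ref{pert}(ii), the nonexceptional indices contribute at most $V(Y)+C\sqrt n$. Let $N_k$ be the number of exceptional indices with $k-1\le y_j<k$. Their $x_j$ have sum at most $k$, so by \eqref{hb} they contribute at most $C\sqrt{kN_k}$. Since $EN_k\le ne^{-w(k-1)/2}$, summation over $k\ge1$ gives
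$$0\le EV(y)-EV(Y)\le C\sqrt n.$$
By Lemma \ref{var}(ii) and the Dvoretzky--Kiefer--Wolfowitz inequality, $|EV(Y)-n\rho_n(1)|\le C\sqrt n$. Lemmas \ref{couple}, \ref{upper} and \ref{lower} now give
$$\rho_n(1)-C/\sqrt n\le E\Delta_n^\psi(1)\le E\Delta_n(1)\le\rho_n(1)+C/\sqrt n.$$
McDiarmid's inequality for $n\Delta_n(1)$ and $n\Delta_n^\psi(1)$ completes the proof of Theorem \ref{main}.\qed

\subsection{The error of $\hat r$}\label{stable}
Now let $X$ be stable, with any skewness $\beta$, scale and shift. For $R>0$, put
$$S_n(R)=\sup_{u:\,r(u)\le R}|\hat r(u)-r(u)|.$$
Let $s_R=R$ if $R\le1$. If $R>1$, let $s_R$ be the unique root in $(0,1)$ of $s\ln(R/s)=1-e^{s-R}$. With $d_R(s)=e^{s\wedge s_R}/(s\wedge s_R)$, define
$$\Psi(\lambda,R)=\int_0^Rh\Big(\frac{d_R(s)}\lambda\Big)e^{-s}\,ds,\qquad\kappa(R)=\int_0^R\sqrt{d_R(s)}\,e^{-s}\,ds,$$
and $\Psi(0,R)=1-e^{-R}$. For $R\le1$ we have $\kappa(R)=\sqrt{2\pi}\operatorname{erf}(\sqrt{R/2})$.

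\begin{theorem}\label{thm2}
For every stable law and all $n$, $R$ and $p\in(0,1)$, with probability at least $1-p$,
\begin{equation}\label{unif}
1-e^{-S_n(R)}\le e^R\Big(C\sqrt{\frac{\ln(e+R)}{n\a}}+\sqrt{\frac{2\ln(2/p)}n}\Big).
\end{equation}
Suppose next that $\a=\a_n\to0$ as $n\to\infty$, while the other parameters vary arbitrarily. Then the following limits hold in probability.
\begin{enumerate}
\item[(i)] If $n\a\to\infty$, then $\sqrt{n\a}\,S_n(R)\to e^R\kappa(R)$.
\item[(ii)] If $n\a\to\lambda\in[0,\infty)$, then $e^{-S_n(R)}\to\big(1-e^R\Psi(\lambda,R)\big)^+$.
\end{enumerate}
\end{theorem}

Thus, when $n\a\to\lambda$, the largest level up to which $\hat r$ has accuracy $\e$ is asymptotically the root of $e^R\Psi(\lambda,R)=1-e^{-\e}$. At the endpoint $\lambda=0$ we get $S_n(R)\to\infty$ for $R\ge\ln2$. So for large $n$ a universal level must stay below $1$, as conjectured in \cite{LK}.

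\begin{proof}
We may take $\gamma=1$. Put $T=R^{1/\a}$. If $|z-1|\le d<1$, then $|\ln|z||\le-\ln(1-d)$. Applying this to $z=\vp_n/\vp$, we get
\begin{equation}\label{SD}
1-e^{-S_n(R)}\le e^R\Delta_n(T).
\end{equation}
Let $\bar Q=\a Q_T$, which is the quantile function of $\ln^+(R|X-m|^\a)$, and let $\bar G$ be its greatest convex minorant. Then
\begin{equation}\label{rs}
\rho_n(T)=\int_0^1h\Big(\frac{\bar G'(t)}{n\a}\Big)dt.
\end{equation}
To locate the mode we use the following fact. If an interval $I$ has probability at least $b$, then $m$ is within distance $|I|/b$ of $I$. Indeed, the density between $I$ and $m$ is at least $b/|I|$.

\emph{The uniform bound.} Let $m'$ be the median and let $X'$ be an independent copy of $X$. The symmetrization and truncation inequalities give
$$P(|X-m'|>x)\le2P(|X-X'|>x)\le x\int_{-2/x}^{2/x}(1-|\vp|^2)\le32x^{-\a}.$$
By the fact above, $|m-m'|\le5\cdot64^{1/\a}$. It follows that $P(|X-m|^\a>v)\le C/v$ for all $v>0$. By convexity,
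\begin{equation}\label{dom}
\bar G'(t)\le\frac2{1-t}\,\bar Q\Big(\frac{1+t}2\Big)\le\frac2{1-t}\ln^+\frac{CR}{1-t}.
\end{equation}
So \eqref{hb} and \eqref{rs} give $\rho_n(T)\le C\sqrt{\ln(e+R)/(n\a)}$. Now \eqref{unif} follows from Theorem \ref{main} and \eqref{SD}.

\emph{The limit of the quantiles.} Let $\a\to0$. For use in Section \ref{appl}, we allow levels $R_n\to R>0$ and put $T=R_n^{1/\a}$. After a shift,
$$\vp(u)=\exp\big[-|u|^\a(1-i\beta\tan(\pi\a/2)\sgn u)\big].$$
For $s>0$, dominated convergence gives
$$E\exp\big[-(s|X|^\a)^{1/\a}\big]=\int_{\mathbb R}\frac{\vp(s^{1/\a}v)}{\pi(1+v^2)}\,dv\to e^{-s}.$$
Hence $P(|X|^\a\le1/s)\to e^{-s}$, a limit that goes back to Cressie \cite{Cressie}. In particular, $|m|\le(1+4e^s)s^{-1/\a}$ eventually. Since $s$ is arbitrary, $|m|^\a\to0$, and therefore
\begin{equation}\label{law}
P(|X-m|^\a\le1/s)\to e^{-s},\qquad Tm\to0.
\end{equation}
So $\bar Q$ converges locally uniformly on $[0,1)$ to $Q_*(t)=\ln^+(R/\ln(1/t))$. For each $t<e^{-R}$ we even have $\bar Q(t)=0$ eventually.

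Let $G_*$ be the greatest convex minorant of $Q_*$. The function $\limsup\bar G$ is a convex minorant of $Q_*$. Conversely, any affine minorant of $Q_*$, lowered by $\e>0$, eventually lies below $\bar Q$, because $\bar Q$ is nondecreasing and $Q_*(1-)=\infty$. So $\bar G\to G_*$ on $(0,1)$, and by convexity $\bar G'\to G_*'$ almost everywhere.

For $t=e^{-s}>e^{-R}$ we have $Q_*'(t)=e^s/s$. If $R\le1$, then $Q_*$ is convex. If $R>1$, it is strictly concave on $[e^{-R},e^{-1}]$ and strictly convex on $[e^{-1},1)$. In that case $G_*$ follows the unique tangent from $(e^{-R},0)$ to the convex part, and the equation for the point of contact $e^{-s}$ is the one defining $s_R$. In both cases $G_*'(e^{-s})=d_R(s)1\{s<R\}$ for $s\ne R$. By \eqref{rs}, \eqref{dom} and dominated convergence,
\begin{equation}\label{lim}
\rho_n(T)\to\Psi(\lambda,R)\ \text{ if }n\a\to\lambda<\infty,\qquad\sqrt{n\a}\,\rho_n(T)\to\kappa(R)\ \text{ if }n\a\to\infty.
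\end{equation}

\emph{Passing to logarithms.} In both cases $\sqrt n\rho_n(T)\to\infty$. By Theorem \ref{main}, both $\Delta_n(T)$ and $\Delta_n^\pi(T)$ equal $\rho_n(T)(1+o_P(1))$. Let $u_*$ attain $\Delta_n^\pi(T)$. The number $e^{-iu_*m}(\vp_n(u_*)-\vp(u_*))/\rho_n(T)$ has real part tending to $-1$ and modulus at most $1+o_P(1)$, so it tends to $-1$. By \eqref{law}, $e^{-ium}\vp(u)\to e^{-R}$ uniformly on $[T/2,T]$. Hence
\begin{equation}\label{star}
\frac{\vp_n(u_*)}{\vp(u_*)}=1-e^R\rho_n(T)(1+o_P(1)),\qquad2^{-\a}R_n\le r(u_*)\le R_n.
\end{equation}
Now \eqref{SD}, \eqref{lim} and \eqref{star} prove (i). They also prove (ii) when $e^R\Psi(\lambda,R)<1$. By Lemma \ref{var}, $\Psi(\lambda,R)$ is continuous and nondecreasing in $R$, so $e^R\Psi(\lambda,R)$ increases strictly and continuously from $0$ to $\infty$. The remaining case of (ii) follows because $S_n(R)$ is nondecreasing in $R$.
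\end{proof}

\section{Applications of Theorem \ref{thm2}}\label{appl}
Fix two levels $c_1>c_2>0$, and define
\begin{equation}\label{est}
u_i=\inf\{u>0:\hat r(u)\ge c_i\},\qquad\hat\a=\frac{\ln(c_1/c_2)}{\ln(u_1/u_2)}=\a\,\frac{\ln(c_1/c_2)}{\ln(r(u_1)/r(u_2))}.
\end{equation}
This is the estimator of \cite{Krutto,LK}, with the first crossing used at both levels. For $n\ge2$ both crossings exist a.s.\ by Kronecker's theorem. There are no last crossings, since $\vp_n$ is almost periodic.

\paragraph{Confidence intervals for all stable laws.}
The condition on the levels in the next theorem holds for the choice $c_1=0.5$, $c_2=0.1$ of \cite{Krutto}.

\begin{theorem}\label{ci}
Suppose that $2e^{-c_2}>1+e^{-c_1}$. There is $K=K(c_1,c_2)$ such that, for every stable law, every $p\in(0,1)$ and every $n\ge K\ln(2/p)$,
$$P\Big(|\hat\a-\a|>K\sqrt{\frac\a n}+K\a\sqrt{\frac{\ln(2/p)}n}\Big)\le p.$$
In particular, the interval $\hat\a\pm4K\sqrt{\ln(2/p)/n}$ covers $\a$ with probability at least $1-p$.
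\end{theorem}
\begin{proof}
Take $\gamma=1$ and put $b=(n\a)^{-1/2}+(\ln(2/p)/n)^{1/2}$. We must show that $|\hat\a/\a-1|\le Kb$ with probability at least $1-p$. All constants in this proof depend only on the levels.

Suppose first that $n\a\ge K_0$. If $K_0$ and $K$ are large enough, then by \eqref{unif}, with probability at least $1-p$,
$$S_n(2c_1)\le K_1b\le\tfrac14\min(c_2,c_1-c_2).$$
On this event both crossings occur in $\{r\le2c_1\}$, and $|r(u_i)-c_i|\le K_1b$. The claim follows from \eqref{est}.

Now suppose that $n\a<K_0$. By increasing $K$ we can make $\a$ as small as we wish. Choose $R_1>R_2>c_2$ with $1-e^{-R_1}<e^{-R_1}-e^{-c_1}$, and put $T_i=R_i^{1/\a}$. By \eqref{rho} and \eqref{law},
$$\rho_n(T_1)\le P(T_1|X-m|>1)\to1-e^{-R_1}\qquad(\a\to0),$$
uniformly in $\beta$. For large $K$, Theorem \ref{main} therefore gives $\Delta_n(T_1)<e^{-R_1}-e^{-c_1}$ with probability at least $1-p/2$. In that case $r(u_1)\ge R_1$. Hoeffding's inequality at the single point $T_2$ gives $|\vp_n(T_2)|<e^{-c_2}$ with probability at least $1-p/2$. In that case $r(u_2)\le R_2$. On both events, $0\le\hat\a/\a\le\ln(c_1/c_2)/\ln(R_1/R_2)$. This suffices, since $b\ge K_0^{-1/2}$.
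\end{proof}

\paragraph{The exact bias.}
Let $B(x)=e^x\kappa(x)/x$, and let $R_\lambda(x)$ be the unique solution $R$ of $e^{-R}-\Psi(\lambda,R)=e^{-x}$.

\begin{theorem}\label{bias}
Let $\a=\a_n\to0$, while the other parameters vary arbitrarily. If $n\a\to\lambda\in[0,\infty)$, then, in probability,
$$\frac{\hat\a}\a\to\frac{\ln(c_1/c_2)}{\ln(R_\lambda(c_1)/R_\lambda(c_2))}.$$
If $n\a\to\infty$ and $n\a^3\to0$, then, in probability,
$$\sqrt{\frac n\a}\,(\hat\a-\a)\to\frac{B(c_1)-B(c_2)}{\ln(c_1/c_2)}.$$
\end{theorem}
\begin{proof}
Let $\hat r^*(R)=\max\{\hat r(u):r(u)\le R\}$. Then $r(u_i)\le R$ exactly when $\hat r^*(R)\ge c_i$. With $u_*$ as in \eqref{star},
$$\hat r(u_*)\le\hat r^*(R_n)\le R_n+S_n(R_n).$$
In the first case, \eqref{SD}, \eqref{lim} and \eqref{star} give $\exp[-\hat r^*(R)]\to e^{-R}-\Psi(\lambda,R)$ whenever the limit is positive. Hence $r(u_i)\to R_\lambda(c_i)$.

In the second case, take $R_n=c_i-b/\sqrt{n\a}$ with $b\in\mathbb R$. Then $R_n-r(u_*)=O(\a)=o(1/\sqrt{n\a})$, and the same relations give
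$$\sqrt{n\a}\,(\hat r^*(R_n)-c_i)\to e^{c_i}\kappa(c_i)-b.$$
Hence $\sqrt{n\a}\,(c_i-r(u_i))\to e^{c_i}\kappa(c_i)$. It remains to substitute these limits in \eqref{est}.
\end{proof}

For $c_1=0.5$ and $c_2=0.1$, the second limit is about $-1.60$. So the term $\sqrt{\a/n}$ in Theorem \ref{ci} cannot be removed.

\section{Comparison of $\rho_n(T)$ and the classical rates}\label{comp}
In this section the law is fixed, and constants denoted by $K$ may depend on it. The first corollary applies to every stable law. It gives the size of the error up to and across the threshold of Cs\"org\H{o} and Totik \cite{CT}.

\begin{corollary}
Let $X$ have a bounded unimodal density, and let $E(\ln^+|X|)^a<\infty$ for some $a>1$. Then, for all $n$ and $T\ge1$,
$$\Big|\rho_n(T)-h\Big(\frac{\ln T}n\Big)\Big|\le\frac K{\sqrt n}.$$
In particular, $\Delta_n(e^{\lambda n})\to h(\lambda)$ a.s.\ for every $\lambda>0$. If $T_n\to\infty$ and $\ln T_n=o(n)$, then $\sqrt{n/\ln T_n}\,\Delta_n(T_n)\to1$ in probability.
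\end{corollary}
\begin{proof}
By Markov's inequality, $Q_1(t)\le K(1-t)^{-1/a}$. As in \eqref{dom}, its convex minorant has derivative at most $K(1-t)^{-1-1/a}$. The square root of this bound is integrable, so $\rho_n(1)\le K/\sqrt n$. Since $Q_T\le Q_1+\ln T$, Lemma \ref{var}(iii) gives the upper bound.

Choose $K_0\ge1$ with $P(|X-m|\le x)\le K_0x$ for all $x>0$. The lower bound is trivial for $T\le K_0$. Otherwise put $L=\ln(T/K_0)$. Then $Q_T(t)\ge(L+\ln t)^+\ge L(t-e^{-L})^+$. By Lemma \ref{var}(i),
$$\rho_n(T)\ge(1-e^{-L})h\Big(\frac Ln\Big)\ge h\Big(\frac{\ln T}n\Big)-h\Big(\frac{\ln K_0}n\Big)-Ce^{-L}\sqrt{\frac Ln}.$$
The limits follow from Theorem \ref{main} and the Borel--Cantelli lemma.
\end{proof}

For very heavy tails, the central limit theorem can fail even on a fixed interval \cite{Cs81}. Theorem \ref{main} shows what replaces it.

\begin{corollary}
Let $X$ be unimodal with $P(|X|>x)\sim(\ln x)^{-a}$ as $x\to\infty$, where $0<a<1$. Then, for every $T>0$,
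$$n^{a/(1+a)}\Delta_n(T)\to\int_0^\infty h\big(a^{-1}v^{-1-1/a}\big)\,dv\in(0,\infty)\qquad\text{a.s.}$$
\end{corollary}
\begin{proof}
The integral is finite by \eqref{hb}. The function $Q(t)=(1-t)^{-1/a}-1$ is convex, so
$$n^{a/(1+a)}\rho_n[Q]=\int_0^{n^{a/(1+a)}}h\big(a^{-1}v^{-1-1/a}\big)\,dv.$$
We have $Q_T(t)\sim Q(t)$ as $t\to1$. So for every $b>1$ there is $K$ with $Q_T\le bQ+K$ and $Q\le bQ_T+K$. Since $a/(1+a)<1/2$, Lemma \ref{var}(iii) gives $\rho_n(T)\sim\rho_n[Q]$. Apply Theorem \ref{main} with $p=n^{-2}$ and the Borel--Cantelli lemma.
\end{proof}

\end{document}
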